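# THE EFFECTIVE SAMPLE SIZE OF NOISY HIGH-FREQUENCY DATA FOR A LARGE CONSTANT VOLATILITY MATRIX

Claude

*Autonomous unpublished manuscript*

A common rule of thumb says that $n$ prices observed with microstructure noise are worth about $\sqrt n$ noise-free returns. This paper determines how many noise-free returns are needed to reproduce, in total variation, the noisy prices of $p$ assets. The volatility matrix is constant with bounded eigenvalues, the drift is zero, sampling is regular and synchronous, and the noise is Gaussian with known variance. The required number has exact order $\sqrt n$ for $p\le\sqrt n$, order $(np)^{1/3}$ for $\sqrt n\le p\le n^2$, and order $n$ for larger $p$. For matrices with at most $\log p$ nonzero entries per row, it is $(n^2p)^{1/5}$ up to logarithmic factors when $\sqrt n\le p\le n^3$. The upper bounds come from polynomial-time algorithms, and they carry lower bounds for every bounded loss from independent samples to high-frequency data. We also show that chi-square bounds for a point against a mixture of comparable matrices transfer with sample size of order $\sqrt n$ in every dimension.

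## 1. INTRODUCTION

Intraday prices are plentiful, but microstructure noise removes much of their information about volatility. For a single asset, the best convergence rate from $n$ noisy prices is $n^{-1/4}$ (Gloter and Jacod, 2001), which is the rate from $\sqrt n$ noise-free returns. For a fixed number of assets, the information in the data is described by the asymptotic equivalence results of Reiss (2011), Bibinger, Hautsch, Malec, and Reiss (2014), and Holtz (2018).

For a growing number $p$ of assets, the theory has advanced one problem at a time. Wang and Zou (2010) estimated a large sparse volatility matrix consistently. Tao, Wang, and Chen (2013) obtained the exponent $1/4$. Their Remark 7 compares the rate with that of Bickel and Levina (2008) for independent Gaussian samples and attributes the change from $n^{-1/2}$ to $n^{-1/4}$ to the noise. Under light tails, Tao, Wang, and Zhou (2013) showed that the minimax rate is that of Cai and Zhou (2012) with $n$ replaced by $\sqrt n$. To do so they had to rework the lower bound for nonidentically distributed data. It is now customary to call $\sqrt n$ the effective sample size in high dimensions; see, e.g., Xia and Zheng (2018). To our knowledge, no general theorem supports this usage when $p$ grows.

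In this paper we ask for the smallest number of noise-free returns from which the entire noisy data set can be simulated without knowing the volatility matrix. That many returns are at least as useful as the noisy data in every decision problem with bounded loss. For the Gaussian model with constant volatility and regular synchronous sampling, we obtain the following orders.

| Volatility matrices with bounded eigenvalues | Noise-free returns needed |
|---|---|
| Unrestricted | $\min\{n,\ \max(\sqrt n,\ (np)^{1/3})\}$, up to constants |
| At most $\log p$ nonzero entries per row | $\min\{n,\ \max(\sqrt n,\ (n^2p)^{1/5})\}$, up to logarithms |

For unrestricted matrices, the square-root rule therefore holds in this sense exactly when $p=O(\sqrt n)$. When $p=n$, the two orders are $n^{2/3}$ and $n^{3/5}$. We also prove a chi-square comparison with sample size $O(\sqrt n)$ that holds for all $p$. It explains why a standard type of minimax lower bound obeys the square-root rule in dimensions where the experiments do not.

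The main difficulty is to turn a few Gaussian vectors into many independent Gaussian vectors with a weaker signal. The closest work we know is that of Axelrod, Garg, Han, Sharan, and Valiant (2024), who enlarge a sample while keeping its distribution fixed, and of Bresler and Harbuzova (2025), who transform a covariance model with a rank-one spike. A Gaussian approximation of a Wishart matrix requires a sample size beyond $p^3$ (Bubeck, Ding, Eldan, and Rácz, 2016). Our construction uses random partitions, treats arbitrary bounded covariance matrices, and works with fewer than $p$ vectors.

Section 2 defines the two experiments, and Section 3 gives the simulation algorithms. The theorems are stated in Section 4 and proved in Section 5.

## 2. THE MODEL SETUP

The log prices $X(t)$ of $p$ assets and their observations $Y_\ell$ satisfy

$$
X(t)=\Gamma^{1/2}B_t,\qquad Y_\ell=X(\ell/n)+\varepsilon_\ell,\qquad \ell=1,\dots,n. \tag{1}
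$$

Here $B$ is a standard $p$-dimensional Brownian motion, and the $\varepsilon_\ell$ are i.i.d. $N(0,\eta I)$ and independent of $B$. The variance $\eta>0$ is known and fixed. This is a submodel of the diffusion model of Tao, Wang, and Chen (2013), with integrated volatility matrix $\Gamma$. Denote the law of $(Y_1,\dots,Y_n)$ by $Q_\Gamma$.

Let $P_\Gamma^M$ be the law of $M$ i.i.d. $N(0,\Gamma)$ vectors. After rescaling, these are the returns of $X$ observed without noise on a regular grid with $M$ steps. For a class $\mathcal K$ of matrices, the deficiency of Le Cam (1964) is

$$
d_n(M,\mathcal K)=\inf_T\sup_{\Gamma\in\mathcal K}\mathrm{TV}(TP_\Gamma^M,Q_\Gamma). \tag{2}
$$

The infimum is over randomized maps $T$ that do not depend on $\Gamma$, which we call simulators. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. The deficiency is nonincreasing in $M$.

Fix $\kappa\ge2$ and a function $\pi(p)\ge1$. We consider the classes

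$$
\mathcal U=\{\Gamma:0\preceq\Gamma\preceq\kappa I\},\qquad 
\mathcal W=\{\Gamma:\kappa^{-1}I\preceq\Gamma\preceq\kappa I\},
$$

$$
\mathcal S=\{\Gamma\in\mathcal W:\text{each row of }\Gamma\text{ has at most }\pi(p)\text{ nonzero entries}\}.
$$

The last class corresponds to the sparsity condition (9) of Tao, Wang, and Chen (2013) with $\delta=0$.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $A^*$ for the conjugate transpose. We assume $n\ge3$. Unless stated otherwise, the positive constants $C$ and $c$ depend only on $\kappa$ and $\eta$ and may vary between occurrences.

## 3. SIMULATING NOISY PRICES FROM NOISE-FREE RETURNS

### 3.1. Blocks of Frequencies

As in Tao, Wang, and Zhou (2013), we begin with a sine transform. The matrix $(\min(k,\ell)/n)_{k,\ell\le n}$ has eigenvalues $[4n\sin^2\{(2k-1)\pi/(4n+2)\}]^{-1}$. Hence a known invertible linear map turns the data into independent vectors

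$$
U_k\sim N(0,I+\theta_k\Gamma),\qquad \frac{n}{10\eta k^2}\le\theta_k\le\frac{3n}{\eta k^2},\qquad k=1,\dots,n, \tag{3}
$$

with $\theta_k$ decreasing in $k$.

By rescaling and adding independent Gaussian noise, we can turn an $N(0,I+\theta\Gamma)$ vector into an $N(0,I+\theta'\Gamma)$ vector for any $0\le\theta'\le\theta$. In the same way, one noise-free return yields any one $U_k$. In particular, $d_n(n,\mathcal U)=0$.

Given an integer $M_0\ge\sqrt n$, we spend one return on each $k\le M_0$. For each $j\ge0$ with $2^jM_0<n$, put

$$
K_j=2^jM_0,\qquad \vartheta_j=\frac{3n}{\eta K_j^2},\qquad m_j=\lceil2^{-j/2}M_0\rceil. \tag{4}
$$

Then $2^{-j/2}M_0\ge n^{1/4}$, $m_j\le M_0\le K_j$, and $\sum_jm_j\le7M_0$. The frequencies $K_j<k\le2K_j$ can be generated from $K_j$ i.i.d. $N(0,I+\vartheta_j\Gamma)$ vectors. It remains to simulate such a block from about $m_j$ returns. We drop the index and write $K,\theta,m$.

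### 3.2. Simulation of One Block

A partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ is a diagram with $\lambda_i$ boxes in row $i$. Let $\ell(\lambda)$ be its number of rows. The Robinson–Schensted–Knuth (RSK) algorithm assigns a partition to each finite word, adding one box for each letter (Stanley, 1999, Ch. 7).

Combine $2m$ returns in pairs as $(z+\mathrm iz')/\sqrt2$. This gives a $p\times m$ matrix $Z$ with i.i.d. complex normal columns $CN(0,\Gamma)$. Put

$$
b=100\kappa(p+m),\qquad t=b\theta K.
$$

**Step 1.** Draw a word of Poisson$(t)$ length with i.i.d. letters uniform on $\{1,\dots,K\}$, and compute its RSK partition $\lambda$. If $\lambda_1>m$, $\ell(\lambda)>m$, or $\|Z\|_2^2>b$, declare failure and output zero.

**Step 2.** Draw an $m\times m$ lower triangular matrix $L$ with independent entries, where
$$L_{ii}>0,\qquad L_{ii}^2\sim\mathrm{Gamma}(K-i+1+\lambda_i,1),\qquad L_{ij}\sim CN(0,1)\quad(i>j).$$
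Set $W=O_1LO_2$. Here $O_1$ is a uniform $m\times m$ unitary matrix, $O_2$ is a uniform complex $m\times K$ matrix with orthonormal rows, and all draws are independent.

**Step 3.** Draw a standard complex Gaussian $p\times K$ matrix $G_0$ and form

$$
V=b^{-1/2}ZW+(I-ZZ^*/b)^{1/2}G_0. \tag{5}
$$

Output the columns of $\sqrt2\,\mathrm{Re}\,V$.

**Remark 1.** The signal in (5) has rank at most $m$, although $K$ may be much larger. The law of $W$ is chosen to conceal this. The construction succeeds because a random partition with about $t$ boxes has only $O(\sqrt t)$ rows. The same saving is used in quantum color coding (Hayashi, Hashimoto, and Horibe, 2005), and a related use of Schur–Weyl duality appears in Tang, Wright, and Zhandry (2025).

### 3.3. Simulation of One Block under Sparsity

From $M_0$ further returns, compute the sample second moment matrix. Following Bickel and Levina (2008), set to zero all entries of absolute value below $2\varpi$, where $\varpi=C\{\log(np)/M_0\}^{1/2}$ with $C$ large. Call the result $\hat\Gamma$. The same $\hat\Gamma$ serves for all blocks.

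Now let $Z$ be a real $p\times m$ matrix of fresh returns, and let $O$ be a uniform real $m\times K$ matrix with orthonormal rows. Put

$$
\tau=\theta K/m,\qquad R=\tau O^TO-\theta I,\qquad V=\sqrt\tau\,ZO+G_1. \tag{6}
$$

Given $(\hat\Gamma,O)$, the matrix $G_1$ is independent of $Z$ and centered Gaussian with covariance $I-\hat\Gamma\otimes R$. The first Kronecker factor refers to assets and the second to columns. We output $V$ if this covariance is positive semidefinite, and zero otherwise.

## 4. ASYMPTOTIC THEORY

Define

$$
M_{n,p}=\min\{n,\max(\sqrt n,(np)^{1/3})\},\qquad 
N_{n,p}=\min\{n,\max(\sqrt n,(n^2p)^{1/5})\}.
$$

The first result concerns a single block.

**THEOREM 1.** *Suppose that $\theta>0$, $1\le m\le K$, and $4100\,\kappa\theta K(p+m)\le m^2$. For every $\Gamma\in\mathcal U$, the output of Section 3.2 is within total variation distance $5e^{-m}$ of $K$ i.i.d. $N(0,I+\theta\Gamma)$ vectors.*

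**THEOREM 2.** *Under model (1), the following hold for all $p\ge1$.*

*(a) If $M\ge CM_{n,p}$, then $d_n(M,\mathcal U)\le C\exp(-n^{1/4})$.*

*(b) For each $\epsilon\in(0,1)$ there are $c_\epsilon>0$ and $n_\epsilon$, depending only on $(\epsilon,\kappa,\eta)$, such that $d_n(M,\mathcal W)\ge1-\epsilon$ whenever $n\ge n_\epsilon$ and $M\le c_\epsilon M_{n,p}$.*

**THEOREM 3.** *Under model (1), the following hold.*

*(a) If $A\ge1$ and $M\ge A\{\pi(p)\log(np)\}^{1/2}N_{n,p}$, then $d_n(M,\mathcal S)\le C(A^{-4}+n^{-1})$.*

*(b) If $\pi(p)\ge\log p$ and $M\le N_{n,p}/\log n$, then $d_n(M,\mathcal S)\to1$ as $n\to\infty$, uniformly in $p$.*

For probability measures $P'\ll P$, write $\chi^2(P'\|P)=\int(dP'/dP)^2dP-1$.

**THEOREM 4.** *Under model (1), let $\Gamma_0\in\mathcal U$ be positive definite. Let $\Pi$ be a prior supported on matrices with $\|\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I\|_2\le\rho$ for some $\rho<1$. Then, for every $p$ and every $M\ge C\sqrt n$,*

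$$
\chi^2\Big(\int Q_\Gamma\,d\Pi\ \Big\|\ Q_{\Gamma_0}\Big)\le\chi^2\Big(\int P^M_\Gamma\,d\Pi\ \Big\|\ P^M_{\Gamma_0}\Big).
$$

**Remark 2.** Take any procedure for the noisy data and any loss with values in $[0,1]$. By Theorem 2(a), applying the procedure to simulated data changes its risk by at most $C\exp(-n^{1/4})$ at every $\Gamma\in\mathcal U$. Up to this error, every minimax or Bayes lower bound for $\lceil CM_{n,p}\rceil$ Gaussian vectors, over any subclass of $\mathcal U$, holds for the noisy data. Minimax lower bounds then extend to any larger model containing (1), including models with stochastic volatility and nonsynchronous sampling.

The simulators use polynomially many arithmetic operations, matrix factorizations, and draws from standard distributions. Computational lower bounds in this model of computation therefore transfer as well.

**Remark 3.** The opposite comparison is elementary if a shift is allowed. For fixed $\alpha>0$ and large $n$, (3) yields $\lfloor(\alpha n/10\eta)^{1/2}\rfloor$ i.i.d. $N(0,\Gamma+\alpha I)$ vectors. When $p=O(\sqrt n)$, the noisy experiment thus lies between two i.i.d. Gaussian experiments whose sample sizes have order $\sqrt n$. We do not claim that the shift can be removed.

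**Remark 4.** Suppose that $\Gamma\in\mathcal U$ is block diagonal with known groups of $O(\sqrt n)$ assets. Simulating each group separately requires only $O(\sqrt n)$ returns, with error $Cp\exp(-n^{1/4})$. In contrast, the proof of Theorem 3(b) uses block diagonal matrices with unknown groups of at most $\log p$ assets. Its polynomial increase in sample size is thus caused by not knowing the groups.

**Remark 5.** The lower bounds exhibit tasks that noisy data can perform and fewer noise-free returns cannot. They do not say that estimation rates under the usual matrix norms differ. By Theorem 4, any argument that bounds the chi-square divergence of such a mixture from a point applies to noisy data with $n$ replaced by $O(\sqrt n)$. Bounds of this type are the main step in Cai and Zhou (2012). We do not address the conjecture of Tao, Wang, and Chen (2013) on the effect of finite moments.

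## 5. PROOFS

**Proof of Theorem 1.** Let $s_\lambda(S)$ be the Schur polynomial evaluated at the eigenvalues of $S$. We use the following standard facts; see Stanley (1999, Ch. 7 and its App. 2) and, for (ii), Faraut and Korányi (1994, Ch. XI).

(i) For $\ell(\lambda)\le K$, $s_\lambda$ is the character of an irreducible polynomial representation $\varrho_\lambda$ of $GL_K$. It is nonnegative on positive semidefinite matrices and positive when the rank is at least $\ell(\lambda)$. It is a $\lambda_1\times\lambda_1$ determinant whose entries are elementary symmetric polynomials.

(ii) For an $m\times m$ matrix $S\succeq0$ and $\ell(\lambda)\le m$, the ratio $s_\lambda(S)/s_\lambda(I_m)$ is the average of $\prod_i\det_i(O^*SO)^{\lambda_i-\lambda_{i+1}}$ over unitary $O$. Here $\det_i$ is the $i$th leading principal minor.

(iii) Pieri's rule states that $s_\lambda(S)\operatorname{tr}S=\sum_{\lambda'}s_{\lambda'}(S)$, where $\lambda'$ runs over the partitions obtained by adding one box to $\lambda$.

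(iv) For uniform letters, the RSK partitions form a Markov chain with transition probabilities $s_{\lambda'}(I_K)/\{Ks_\lambda(I_K)\}$ (O'Connell, 2003). The longest weakly increasing and strictly decreasing subwords have lengths $\lambda_1$ and $\ell(\lambda)$, respectively.

*Laplace transforms.* Let $\ell(\lambda)\le K$ and $m'=\max\{m,\ell(\lambda)\}$. Let $G$ be a standard complex Gaussian $m'\times K$ matrix, and define

$$
f_\lambda(w)=s_\lambda(ww^*)/\mathbb E s_\lambda(GG^*).
$$

When $m'=m$, Step 2 with all $\lambda_i=0$ is Bartlett's decomposition of $G$. The altered diagonal multiplies the density of $LO_2$ by a constant times $\prod_iL_{ii}^{2\lambda_i}$. By (ii), $W$ therefore has density $f_\lambda$ with respect to the law of $G$.

The matrix $\mathbb E\varrho_\lambda(G^*G)$ commutes with the action of the unitary group, so it is scalar by Schur's lemma. Hence, for $K\times K$ matrices $\Omega\succeq0$,

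$$
\mathbb Ef_\lambda(G\Omega^{1/2})=s_\lambda(\Omega)/s_\lambda(I_K). \tag{7}
$$

Define the Laplace transform of a measure $\mu$ on $\mathbb C^{p\times K}$ as $\int\exp(2\,\mathrm{Re}\operatorname{tr}\xi^*v)\,\mu(dv)$. For any $p\times m'$ matrix $A$, let $\mu_{\lambda,A}$ be the signed measure with Laplace transform

$$
e^{\|\xi\|_F^2}\,\mathbb Ef_\lambda(G+A^*\xi). \tag{8}
$$

This measure exists because the second factor is a polynomial. Its density is a polynomial times the standard Gaussian density.

If $W$ has density $f_\lambda$, completing the square shows that its Laplace transform at $\zeta$ is $e^{\|\zeta\|_F^2}\mathbb Ef_\lambda(G+\zeta)$. Thus, for $\|A\|_2\le1$, $\mu_{\lambda,A}$ is the law of $AW+(I-AA^*)^{1/2}G_0$.

Let $Z$ have $m'$ i.i.d. $CN(0,\Gamma)$ columns, and put $\bar\mu_\lambda=\mathbb E\mu_{\lambda,Z/\sqrt b}$. The matrix $G+Z^*\xi/\sqrt b$ has the law of $G\Omega_\xi^{1/2}$, where $\Omega_\xi=I+\xi^*\Gamma\xi/b$. By (7), $\bar\mu_\lambda$ has Laplace transform

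$$
e^{\|\xi\|_F^2}\,s_\lambda(\Omega_\xi)/s_\lambda(I_K). \tag{9}
$$

*Control of the signed part.* Write $\|\mu\|$ for the total mass of $|\mu|$. Fix the singular vectors of $A$ and regard its singular values $\sigma_j$ as real variables. Each $\sigma_j$ enters $G+A^*\xi$ through a rank-one matrix, so every minor is affine in $\sigma_j$. By the Cauchy–Binet formula and (i), $\mu_{\lambda,A}$ is a measure-valued polynomial of degree at most $2\lambda_1$ in each $\sigma_j$. Its norm is one when all $\sigma_j\in[-1,1]$.

Chebyshev's extremal inequality states that a polynomial of degree $d$ bounded by one on $[-1,1]$ is bounded by $(2x)^d$ at $x\ge1$. It extends to normed spaces by duality. Applying it to one variable at a time gives

$$
\|\mu_{\lambda,A}\|\le\prod_{j:\sigma_j>1}(2\sigma_j)^{2\lambda_1}\le\exp\Big(2\lambda_1\sum_{j:\sigma_j>1}\sigma_j^2\Big). \tag{10}
$$

Suppose that $\lambda_1,\ell(\lambda)\le m+1$. Write $Z=\Gamma^{1/2}Z_0$ with $Z_0$ standard complex Gaussian. Let $D$ be the Frobenius distance from $Z_0$ to the set $\{\|\cdot\|_2\le5\sqrt{p+m}\}$. This set has probability at least $1/2$, since $\mathbb E\|Z_0\|_2\le2\sqrt{p+m+1}$.

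For a standard real Gaussian vector $g$ and a closed set $F$, Maurey (1991) proved that $\mathbb E\exp\{\mathrm{dist}(g,F)^2/4\}\le1/\mathbb P(g\in F)$. Hence $\mathbb Ee^{D^2/2}\le2$.

We have $D^2=\sum_j(\sigma_j(Z_0)-5\sqrt{p+m})_+^2$ and $\sigma_j(Z/\sqrt b)\le\sigma_j(Z_0)/(10\sqrt{p+m})$. At $A=Z/\sqrt b$, the sum in (10) is therefore at most $D^2/\{25(p+m)\}$, and so $\|\mu_{\lambda,A}\|\le e^{D^2/4}$. Also, $\|Z\|_2^2>b$ implies $D^2\ge25(p+m)$. It follows that

$$
\mathbb E\big[\|\mu_{\lambda,Z/\sqrt b}\|\,1(\|Z\|_2^2>b)\big]\le2e^{-6m},\qquad\|\bar\mu_\lambda\|\le2. \tag{11}
$$

*Optional stopping.* Let the letters arrive according to a unit-rate Poisson process, and let $\lambda(u)$ be the partition at time $u$. Let $\sigma$ be the first time at which it leaves the $m\times m$ square, and put $S=\min(\sigma,t)$. By (iii) and (iv),

$$
e^{-u\alpha}\,\frac{s_{\lambda(u)}(\Omega_\xi)}{s_{\lambda(u)}(I_K)},\qquad\text{where }\ \alpha=\frac{\operatorname{tr}\Omega_\xi}{K}-1=\frac{\operatorname{tr}(\xi^*\Gamma\xi)}{bK},
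$$

is a martingale. It is bounded up to time $S$, so

$$
e^{t\alpha}=\mathbb E\big[e^{(t-S)\alpha}s_{\lambda(S)}(\Omega_\xi)/s_{\lambda(S)}(I_K)\big].
$$

Let $\nu_u$ be the law of $K$ i.i.d. $CN(0,u\Gamma/(bK))$ vectors, whose Laplace transform is $e^{u\alpha}$. Let $Q$ be the law of $K$ i.i.d. $CN(0,I+\theta\Gamma)$ vectors. Since $t=b\theta K$, (9) and uniqueness of Laplace transforms give the exact identity

$$
Q=\mathbb E[\bar\mu_{\lambda(S)}*\nu_{t-S}]. \tag{12}
$$

Put $r=m+1\le K+1$. At time $t$, the expected number of subwords of length $r$ is $t^r/r!$. Each is weakly increasing with probability $\binom{K+r-1}{r}K^{-r}\le2^r/r!$, and strictly decreasing with probability at most $1/r!$. Since $t\le m^2/41$,

$$
\mathbb P(\sigma\le t)\le2(2e^2t/r^2)^r\le2e^{-m}.
$$

Let $Q'$ be the subprobability law of (5) on the event of no failure. It is the part of (12) on which $\sigma>t$ and $\|Z\|_2^2\le b$. Convolution with a probability measure does not increase the norm, so (11) gives

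$$
\|Q-Q'\|\le4e^{-m}+2e^{-6m}\le5e^{-m}.
$$

The failure probability is also at most $\|Q-Q'\|$. The complex output is therefore within total variation distance $5e^{-m}$ of $Q$. Since $\Gamma$ is real, taking $\sqrt2$ times the real part completes the proof. ∎

**Proof of Theorem 2(a).** We may assume $M<n$. Take $M_0=\lceil C_0\max(\sqrt n,(np)^{1/3})\rceil$. For a sufficiently large constant $C_0$,

$$
12300(\kappa/\eta)\,n(p+M_0)\le M_0^3.
$$

Every block in (4) then satisfies the condition of Theorem 1. Using separate returns for different blocks requires $M_0+2\sum_jm_j\le15M_0$ returns. The total error is at most $\sum_j5e^{-m_j}\le C\exp(-n^{1/4})$. ∎

For the lower bounds we draw $\Gamma$, possibly with auxiliary variables, from a prior. We then exhibit an event, depending on these variables and the data, that is likely for real data and unlikely for the output of any simulator. The difference of the two probabilities, less $\mathbb P(\Gamma\notin\mathcal K)$, is a lower bound for (2).

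**LEMMA 1.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that $d_n(M,\mathcal S)\ge1-\epsilon$ for all $p$, all sufficiently large $n$, and all $M\le c_\epsilon\sqrt n$.*

**Proof.** Put $J=\lceil3/\epsilon\rceil$. Let $j$ be uniform on $\{0,\dots,J-1\}$, and set $\Gamma=I+jhn^{-1/4}e_1e_1^T$. By (3), the real data yield $\lfloor\sqrt n\rfloor$ i.i.d. $N(0,1+\Gamma_{11}/(10\eta))$ variables. For $h$ large, depending on $\epsilon$, their second moment identifies $j$ with probability at least $1-\epsilon/3$.

The Kullback–Leibler divergence of each $P^M_\Gamma$ from $P_I^M$ is at most $CJ^2h^2M/\sqrt n$. For small $c_\epsilon$, Pinsker's inequality shows that every rule based on simulated data identifies $j$ with probability at most $1/J+\epsilon/3$. ∎

**Proof of Theorem 2(b).** By Lemma 1 we may assume $p\ge\sqrt n$, so that $M_{n,p}\le p$. Take $M=\lfloor c_\epsilon M_{n,p}\rfloor$, $K=2M\le n$, and $\theta=\min(1,\theta_K)$. By (3), $\theta\ge c\min(1,n/K^2)$ and $\theta K\ge c$. Therefore

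$$
\rho:=\frac K{\theta p}+\frac1{\theta^2p}\le Cc_\epsilon,\qquad\theta p\to\infty. \tag{13}
$$

We choose $c_\epsilon$ so that $\rho$ is small. From the real data we generate a $p\times K$ matrix $V$ with i.i.d. $N(0,I+\theta\Gamma)$ columns. We apply the same map to simulated data.

Let $\Omega=\Gamma^{-1}$ be Wishart with $\nu=25p$ degrees of freedom and mean $I$. With probability tending to one, its eigenvalues lie in $[1/2,2]$. The Marchenko–Pastur law gives $p^{-1}\operatorname{tr}\Gamma\to g:=25/24$ in probability. Put

$$
a=\frac{1+\theta}{1+g\theta},\qquad H=V^T(\Omega-aI)V,\qquad B_0=\frac{pK^2}{25},\qquad\Lambda=\theta^2p^2K.
$$

Then $\theta/49\le1-a\le\theta/24$. By (13), each of $pK$, $\theta pK^2$, and $K^3$ is at most $\rho\Lambda$. With $c_0=1/(2\cdot98^2)$, consider the events

$$
\mathcal E_1=\{(p/2)I\preceq V^TV\preceq4pI,\ \operatorname{tr}V^TV\ge pK\},\qquad
\mathcal E_2=\{\|H\|_F^2\le B_0+c_0\Lambda/4\}.
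$$

We use the following observation twice. If $h\ge0$ and $\mathrm{Var}(h)\le Cp$, then $\mathbb E(h-\sqrt{\mathbb Eh^2})^2\le2\,\mathrm{Var}(h)$. Suppose that $\mathbb Eh^2$ differs from $B_0+c_0\Lambda/4$ by at least $c_0\Lambda/8$. Then $h^2$ falls on the other side of this threshold with probability at most

$$
Cp(B_0+\Lambda)/\Lambda^2\le C\rho. \tag{14}
$$

*Real data.* Condition on $\Gamma$ with eigenvalues in $[1/2,2]$. Write $V=(I+\theta\Gamma)^{1/2}G$ with $G$ standard Gaussian. The variable $\operatorname{tr}V^TV$ has mean at least $pK(1+\theta/2)$ and variance at most $CpK$. Together with the usual bounds on the singular values of $G$, this gives $\mathbb P(\mathcal E_1)\ge1-C\rho-o(1)$.

We have $H=G^TDG$ with $D=(\Omega-aI)(I+\theta\Gamma)$, so

$$
\mathbb E(\|H\|_F^2\mid\Gamma)=K(\operatorname{tr}D)^2+K(K+1)\operatorname{tr}D^2.
$$

By the choice of $a$,
$$\operatorname{tr}D=(\operatorname{tr}\Omega-p)-a\theta(\operatorname{tr}\Gamma-gp)=o_P(\theta p).$$
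The variable $\operatorname{tr}(\Omega-I)^2$ has mean $(p+1)/25$, and its variance is bounded by the Gaussian Poincaré inequality. Since $\|D-(\Omega-I)\|_2\le C\theta$, we obtain $\operatorname{tr}D^2\le p/25+C\theta p$ with probability tending to one. Hence, with probability tending to one,

$$
\mathbb E(\|H\|_F^2\mid\Gamma)\le B_0+\{C\rho+o(1)\}\Lambda.
$$

The gradient of $\|H\|_F$ with respect to $G$ has norm at most $2\|D\|_2\|G\|_2$, so its conditional variance is at most $Cp$. By (14), $\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-C\rho-o(1)$.

*Simulated data.* Let $Z$ be the $p\times M$ matrix of returns. Given $Z$, the output $V$ is independent of $\Omega$. The posterior of $\Omega$ is Wishart with $\nu+M$ degrees of freedom and scale $(\nu I+ZZ^T)^{-1}$. Thus, given $(Z,V)$, the matrix $V^T\Omega V$ is Wishart with $\nu+M$ degrees of freedom and mean

$$
\Psi=(1+M/\nu)V^TV-F,\qquad F\succeq0,\quad\operatorname{rank}F\le M.
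$$

Assume that $\mathcal E_1$ holds, and put $\bar H=\Psi-aV^TV$. The kernel of $F$ has dimension at least $K/2$, and every unit vector $x$ in it satisfies $x^T\bar Hx\ge\theta p/98$. Consequently $\|\bar H\|_F^2\ge c_0\Lambda$.

Moreover, $\operatorname{tr}\Psi\ge apK-\sqrt K\|\bar H\|_F$. The second moments of the Wishart distribution now give

$$
\begin{aligned}
\mathbb E(\|H\|_F^2\mid Z,V)
&=\|\bar H\|_F^2+\frac{(\operatorname{tr}\Psi)^2+\operatorname{tr}\Psi^2}{\nu+M}\\
&\ge\|\bar H\|_F^2+\frac{a^2p^2K^2}{\nu+M}-CK^{3/2}\|\bar H\|_F\\
&\ge\tfrac12\|\bar H\|_F^2+B_0-C\theta pK^2-CK^3\\
&\ge B_0+(c_0/2-C\rho)\Lambda.
\end{aligned}
$$

Represent $V^T\Omega V$ as $\Psi^{1/2}G^TG\Psi^{1/2}/(\nu+M)$, with $G$ standard Gaussian of size $(\nu+M)\times K$. Since $\|\Psi\|_2\le Cp$, the Poincaré inequality again bounds the conditional variance of $\|H\|_F$ by $Cp$. By (14), $\mathbb P(\mathcal E_1\cap\mathcal E_2)\le C\rho$ for every simulator.

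We conclude that $d_n(M,\mathcal W)\ge1-C\rho-o(1)$, and (13) completes the proof. ∎

The remaining proofs use a standard Gaussian integral. For symmetric $A$ with $\|A\|_2<1$, let $\mathcal L_A$ be the density of $N(0,I+A)$ with respect to $N(0,I)$. Then

$$
\int\mathcal L_A\mathcal L_{A'}\,dN(0,I)=\det(I-AA')^{-1/2}. \tag{15}
$$

**Proof of Theorem 3(a).** We may assume that $M<n$ and that $A$ exceeds a large constant. Put $M_0=\lfloor M/9\rfloor$. The low frequencies, the estimator $\hat\Gamma$, and the blocks (6) use at most $9M_0$ returns.

By Bernstein's inequality, all entries of the sample second moment matrix have error at most $\varpi$ with probability at least $1-1/n$. Condition on such a sample, and put $E=\Gamma-\hat\Gamma$. Each row of $E$ has at most $\pi(p)$ nonzero entries, each bounded by $3\varpi$. Hence

$$
\|E\|_F^2\le9p\,\pi(p)\varpi^2,\qquad\|E\|_2\le3\pi(p)\varpi.
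$$

In block $j$ we have $\tau\le C2^{-j/2}n/M_0^2$. The assumption on $M$ therefore gives

$$
\tau\le CA^{-2},\qquad \tau^2\|E\|_F^2+m\tau^2\|E\|_2^2\le C2^{-j}A^{-4}. \tag{16}
$$

Also $\mathbb ER=0$, $\|R\|_2\le\tau$, and $\|R\|_F^2\le m\tau^2$. In particular, $I-\hat\Gamma\otimes R$ is positive definite.

Given $O$, the covariance of $V$ is $(I+\theta\Gamma)\otimes I+E\otimes R$. Put $F=(I+\theta\Gamma)^{-1/2}E(I+\theta\Gamma)^{-1/2}$, and let $R'$ be an independent copy of $R$. By (15), the chi-square divergence of the simulated block from its target satisfies

$$
\begin{aligned}
1+\chi^2&=\mathbb E\det(I-F^2\otimes RR')^{-1/2}\\
&\le\mathbb E\exp\big\{\tfrac12\|F\|_F^2\operatorname{tr}(RR')+m\tau^4\|E\|_2^2\|E\|_F^2\big\}.
\end{aligned}
$$

Here we used $-\log\det(I-B)\le\operatorname{tr}B+\|B\|_F^2$ for $\|B\|_2\le1/4$.

Given $R'$, the variable $\operatorname{tr}(RR')$ is a centered function of a uniform element of $SO(K)$, with Lipschitz constant at most $2\tau^2\sqrt m$ in Frobenius norm. A centered $L$-Lipschitz function $f$ on $SO(K)$ satisfies $\mathbb Ee^{xf}\le e^{Cx^2L^2/K}$ (Meckes, 2019, Ch. 5). Since $m\le K$, (16) gives $\chi^2\le C4^{-j}A^{-8}$.

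Block $j$ thus has total variation error at most $C2^{-j}A^{-4}$. The blocks are conditionally independent, and summing over $j$ proves the claim. ∎

**LEMMA 2.** *Let $h_1,\dots,h_q$ be independent random $K\times K$ matrices. Suppose that, for every matrix $B$ with $\|B\|_F=1$,*

$$
\max_j\mathbb E\langle h_j,B\rangle^2\le CK,\qquad\sum_j\mathbb E\langle h_j,B\rangle^2\le Cq.
$$

*For a fixed matrix $\mu$, put $\beta=\sum_j\mathbb Eh_j-\mu$ and*

$$
S=\Big\|\sum_jh_j-\mu\Big\|_F^2-\sum_j\|h_j\|_F^2.
$$

*Then $\mathbb E\big|S-\|\beta\|_F^2\big|\le C(\sqrt q\,\|\beta\|_F+qK)$.*

**Proof.** With $\tilde h_j=h_j-\mathbb Eh_j$,

$$
S-\|\beta\|_F^2=2\sum_j\langle\beta,\tilde h_j\rangle+\sum_{j\ne k}\langle\tilde h_j,\tilde h_k\rangle+\sum_j\big(\|\mathbb Eh_j\|_F^2-2\langle h_j,\mathbb Eh_j\rangle\big).
$$

The first term has second moment at most $Cq\|\beta\|_F^2$. Let $\Sigma$ be the sum of the covariance operators of the $h_j$. It has norm at most $Cq$ on a space of dimension $K^2$, so the second term has second moment at most $2\operatorname{tr}\Sigma^2\le Cq^2K^2$. Finally, $\|\mathbb Eh_j\|_F^2\le CK$, so each summand of the third term has expected absolute value at most $CK$. ∎

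**Proof of Theorem 3(b).** We may assume $p\le n^3$, by making all further assets independent with unit variance. Take $M=\lfloor N_{n,p}/\log n\rfloor$. If $N_{n,p}\le\sqrt n(\log n)^{3/4}$, Lemma 1 applies. Otherwise,

$$
p/M\ge(\log n)^4,\qquad n^2p/M^5\ge(\log n)^5. \tag{17}
$$

Put $q=\lfloor p/2\rfloor$, $K=2M$, $a=(M\log n)^{-1/2}$, and $J=\lceil5\log_2n\rceil$. For large $n$, $K\le\min(n,q)$.

*The prior.* We use moment matching by duality, as in Lepski, Nemirovski, and Spokoiny (1999). Polynomials $f$ of degree at most $J$ satisfy Bernstein's inequality $|f'(0)|\le J\max_{[-1,1]}|f|$. By the Hahn–Banach and Riesz theorems, $f\mapsto f'(0)/J$ is represented by a signed measure on $[-1,1]$ of norm at most one. Assigning any remaining probability to a point with a fair random sign, we obtain a random pair $(u,\psi)\in[-1,1]\times\{-1,1\}$ with

$$
\mathbb E(\psi u^k)=J^{-1}1(k=1),\qquad0\le k\le J. \tag{18}
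$$

Call $q$ of the assets parents and $q$ others children. Independently for each child $j$, draw a uniform parent $\iota_j$ and an independent copy $(u_j,\psi_j)$ of this pair, and put $r_j=au_j$. Let $\Gamma$ be the covariance matrix of the following vector. The parents, and any leftover asset, are independent standard normal. Child $j$ equals $r_j$ times its parent plus independent $N(0,1-r_j^2)$ noise.

The probability that some parent has at least $k$ children is at most $q/k!$. Hence all families have at most $\log p$ members with probability tending to one. In that case $\|\Gamma-I\|_2\le a\log p=o(1)$ and $\Gamma\in\mathcal S$.

From the real data we generate $K$ i.i.d. $N(0,(1-\theta)I+\theta\Gamma)$ columns, where $\theta=\theta_K/(1+\theta_K)\ge c\min(1,n/K^2)$. We apply the same map to simulated data. Denote the parent rows by $x_i\in\mathbb R^K$ and the child rows by $y_j\in\mathbb R^K$. Define $S$ as in Lemma 2, with

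$$
h_j=\psi_jx_{\iota_j}y_j^T,\qquad\mu=(\theta qa/J)I_K,\qquad\Lambda=\|\mu\|_F^2.
$$

By (17), $\Lambda/(qK)\ge c\log n$. Let

$$
\mathcal E=\Big\{\sum_ix_ix_i^T\preceq9qI,\ \ \sum_jy_jy_j^T\preceq9qI,\ \ \max_j\|y_j\|_2^2\le2K\Big\}.
$$

We show that $\mathcal E\cap\{S\le\Lambda/6\}$ separates real from simulated data.

*Real data.* Gaussian norm bounds give $\mathbb P(\mathcal E)\to1$. With independent standard Gaussian vectors $z_i,g_i,g'_j\in\mathbb R^K$, we may write

$$
x_i=\sqrt\theta\,z_i+\sqrt{1-\theta}\,g_i,\qquad y_j=\sqrt\theta\,r_jz_{\iota_j}+\sqrt{1-\theta r_j^2}\,g'_j.
$$

Given all $(x_i,z_i)$, the $h_j$ are i.i.d. For $\|B\|_F=1$, the conditional second moment of $\langle h_j,B\rangle$ is at most

$$
q^{-1}\sum_i\|B^Tx_i\|_2^2\,(1+a^2\|z_i\|_2^2).
$$

With probability tending to one, this is bounded by $C$ for all such $B$. Lemma 2 then applies conditionally, with

$$
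\beta=(a\sqrt\theta/J)\sum_i(x_iz_i^T-\sqrt\theta\,I).
$$

Since $\mathbb E\|\beta\|_F^2\le Ca^2qK^2\le CqK$, we obtain $S=O_P(qK)=o_P(\Lambda)$.

*Simulated data.* Let $w_i,v_j\in\mathbb R^M$ be the parent and child rows of the matrix of returns. Condition on the returns and on the simulator's output. The triples $(\iota_j,r_j,\psi_j)$ remain independent, with likelihoods $\ell_{r_j}(w_{\iota_j},v_j)$, where

$$
\ell_r(w,v)=(1-r^2)^{-M/2}\exp\Big\{\frac{2rw^Tv-r^2(\|w\|_2^2+\|v\|_2^2)}{2(1-r^2)}\Big\}.
$$

With probability tending to one, all $\|w_i\|_2^2$ and $\|v_j\|_2^2$ are at most $2M$, and all $|w_i^Tv_j|$ are at most $C\sqrt{M\log n}$. Assume this and $\mathcal E$. Then $|\log\ell_r(w_i,v_j)|\le C$ for all complex $r$ with $|r|\le2a$.

Each posterior probability of $\{\iota_j=i\}$ is therefore at most $C/q$. The conditional second moment of $\langle h_j,B\rangle$ is thus at most $C\|By_j\|_2^2$, and Lemma 2 applies.

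The derivative of $\ell_r(w,v)$ at $r=0$ is $w^Tv$. By Cauchy's estimate and (18),

$$
\mathbb E_{u,\psi}[\psi\,\ell_{au}(w_i,v_j)]=(a/J)\,w_i^Tv_j+O(2^{-J}).
$$

Put $D_j=q^{-1}\sum_i\mathbb E_u\ell_{au}(w_i,v_j)\ge c$. The conditional mean of $\sum_jh_j$ is then

$$
\frac a{Jq}\Big(\sum_ix_iw_i^T\Big)\Big(\sum_jD_j^{-1}v_jy_j^T\Big)
$$

plus a remainder of Frobenius norm at most $C2^{-J}qK=o(1)$.

The displayed matrix has rank at most $M=K/2$. Since $\mu$ is a multiple of the identity, their Frobenius distance is at least $\sqrt{\Lambda/2}$. Thus $\|\beta\|_F^2\ge\Lambda/3$ for large $n$. By Lemma 2 and Markov's inequality, the conditional probability of $\{S\le\Lambda/6\}$ is at most

$$
C\big(\sqrt{q/\Lambda}+qK/\Lambda\big)\to0.
$$

This bound is uniform over simulators, which proves the claim. ∎

**Proof of Theorem 4.** After a rotation, assume $\Gamma_0=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$. Put $\Delta=\Gamma_0^{-1/2}\Gamma\Gamma_0^{-1/2}-I$. Let $c_\alpha(\Gamma)$, $\alpha\in\mathbb N_0^p$, be the coefficients of $\mathcal L_\Delta$ in the orthonormal Hermite basis. By (15), their $\ell_2$ norm is bounded on the support of $\Pi$. Parseval's identity gives

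$$
1+\chi^2\Big(\int P_\Gamma^M\,d\Pi\ \Big\|\ P_{\Gamma_0}^M\Big)=\sum_{\alpha_1,\dots,\alpha_M}\Big(\int\prod_{i=1}^Mc_{\alpha_i}(\Gamma)\,d\Pi\Big)^2. \tag{19}
$$

Define $b_i(z)=z\gamma_i/(1+z\gamma_i)$, $B_z=\operatorname{diag}(b_i(z))$, and

$$
k_z(\Gamma,\Gamma')=\sum_\alpha\prod_{i=1}^pb_i(z)^{\alpha_i}\,c_\alpha(\Gamma)c_\alpha(\Gamma').
$$

We have $|b_i(z)|\le1$ when $z\ge0$ and when $z$ is complex with $|z|\le1/(2\kappa)$.

After standardization under $\Gamma_0$, an $N(0,I+\theta\Gamma)$ vector is obtained from a return by multiplying coordinate $i$ by $b_i(\theta)^{1/2}$ and adding $N(0,1-b_i(\theta))$ noise. This multiplies $c_\alpha$ by $\prod_ib_i(\theta)^{\alpha_i/2}$. Hence, with $\Gamma,\Gamma'$ drawn independently from $\Pi$,

$$
1+\chi^2\Big(\int Q_\Gamma\,d\Pi\ \Big\|\ Q_{\Gamma_0}\Big)=\mathbb E\prod_{j=1}^nk_{\theta_j},\qquad k_\theta=\det(I-B_\theta\Delta B_\theta\Delta')^{-1/2}. \tag{20}
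$$

By analytic continuation, $k_z^2\det(I-B_z\Delta B_z\Delta')=1$ for $|z|<1/(2\kappa)$. Thus $h(z)=\log|k_z|$ is harmonic in this disc, and $h(z)=O(|z|^2)$.

Put $r=1/(3\kappa)$. The Fourier coefficients of $h(re^{\mathrm i\phi})$ of orders $0$ and $\pm1$ vanish. For $0\le\theta\le r/2$, Poisson's formula becomes

$$
h(\theta)=\int_0^{2\pi}\Big\{2\sum_{l\ge2}(\theta/r)^l\cos l\phi\Big\}h(re^{\mathrm i\phi})\,\frac{d\phi}{2\pi}.
$$

The expression in braces has mean zero and absolute value at most $4\theta^2/r^2$.

Let $\mathcal J=\{j:\theta_j\le r/2\}$, and let $m$ be the least positive even integer with $m\ge\sum_{j\in\mathcal J}4\theta_j^2/r^2$. Sum the expressions in braces over $\theta=\theta_j$, $j\in\mathcal J$, and add the constant $m$. The result is nonnegative with mean $m$, and the added constant does not change the integral. So there is a probability measure $\omega$ on $\{|z|=r\}$, free of $(\Gamma,\Gamma')$, such that $\sum_{j\in\mathcal J}h(\theta_j)=m\int h\,d\omega$. Jensen's inequality gives

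$$
\prod_{j=1}^nk_{\theta_j}\le\int k_z^{m/2}\,k_{\bar z}^{m/2}\prod_{j\notin\mathcal J}k_{\theta_j}\ \omega(dz).
$$

The integrand has $M_1=m+n-|\mathcal J|$ factors, and $M_1\le C\sqrt n$ by (3). Its expectation is the series (19) with $M=M_1$, with each term multiplied by a number of modulus at most one. The terms of (19) are nonnegative, so (20) is at most (19) for $M=M_1$. Since (19) is nondecreasing in $M$, the theorem follows. ∎
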